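# Root *n* estimates of vectors of integrated density partial derivative functionals under anisotropic and mixed smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the estimation of integrated density partial derivative functionals, singly and as a vector, from a sample of size $n$ on $\mathbb R^d$. The density obeys finitely many Nikolskii conditions on its mixed differences, each with its own smoothness vector and its own $L^q$ norm. It need not be bounded or compactly supported. To each such class we attach an exponent $\gamma$, computed from three explicit linear programs. If $\gamma>0$ and the radius of the class is large enough, the minimax rate is $n^{-\min(\gamma,1/2)}$ up to powers of $\log n$. One estimate, which needs only an upper bound on the orders of smoothness, attains this rate on all these classes. If $\gamma>1/2$, it loses no logarithm, is asymptotically normal and attains the information bound. Closed forms for $\gamma$ are given for several anisotropic and mixed classes. One consequence is that, for functionals of order $2m$, the Fourier decay requirement $p_0>2m+d$ of Wu, Hsu, Chen and Yu is relaxed to $p_0>2m+3d/4$.

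**Keywords** Adaptive estimation · Anisotropic Nikolskii class · Convergence rate · Dominating mixed smoothness · Nonparametric information bound · Quadratic functional

## 1 Introduction

Let $\mathbf x_1,\dots,\mathbf x_n$ be a random sample from an unknown density $f$ on $\mathbb R^d$ with characteristic function $\phi_f$. For a multi-index $\mathbf r$ of order $|\mathbf r|=r_1+\dots+r_d=2m$, put

$$\psi_{\mathbf r}=\psi_{\mathbf r}(f)=(2\pi)^{-d}(-1)^m\int \mathbf t^{\mathbf r}|\phi_f(\mathbf t)|^2\,d\mathbf t, \tag{1}$$

where $\mathbf t^{\mathbf r}=\prod_i t_i^{r_i}$. For smooth $f$ this equals $\int f_{\mathbf r}f$, with $f_{\mathbf r}=\partial^{\mathbf r}f$. Listing the $d^{2m}$ ordered partial derivatives of order $2m$ gives the vector

$$\boldsymbol\psi_{2m}=(\psi_{\mathbf r_i})_{1\le i\le d^{2m}}. \tag{2}$$

These quantities are the unknown ingredients of multivariate plug-in bandwidth selectors (Wand and Jones 1994; Chacón and Duong 2010).

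Wu et al. (2014) estimated (1) and (2) from the sample characteristic function, truncated to a rectangle chosen by cross-validation. Their Condition (A) requires

$$|\phi_f(\mathbf t)|\le C(1+\|\mathbf t\|)^{-p_0}\quad\text{for some }p_0>m+d/2. \tag{3}$$

Their main theorems give root $n$ asymptotic normality if $p_0>2m+d$. The error bound is $O_p(n^{-1/2}\log^dn)$ if $p_0=2m+d$, and $O_p(n^{-1+(2m+d)/(2p_0)})$ for smaller $p_0$. They conjectured that these slower rates and their limiting covariance matrix are optimal. Although their rectangle has $d$ free sides, condition (3) registers only the roughest direction of $f$.

For $d=1$, the optimal exponent $\min\{4(s-m)/(4s+1),1/2\}$ at smoothness $s$ goes back to Bickel and Ritov (1988); see also Birgé and Massart (1995) and Laurent (1997). Adaptation, with its logarithmic cost, was studied by Efromovich and Low (1996) and Giné and Nickl (2008). Cai and Low (2005, 2006) treated Besov balls in the Gaussian sequence model and showed that quadratic estimates can be suboptimal.

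For $d\ge2$, Singh et al. (2018) considered Fourier ellipsoids on a compact domain. Comminges and Dalalyan (2013) found testing rates for partial derivatives over anisotropic Sobolev ellipsoids in regression. Closest to our setting are Goldenshluger and Lepski (2022) and Cleanthous et al. (2024), who studied anisotropic Nikolskii classes on $\mathbb R^d$. They estimate the norm $\|f\|_2$, which involves no derivatives and has different rates from its square. Their upper bounds for it require all the integrability indices to lie on the same side of 2, and the adaptive anisotropic bound loses a factor $(\log n)^{1/2}$ in the parametric zone. To our knowledge, the minimax exponent for (1) has not been determined on anisotropic classes with arbitrary indices, or on intersections of classes of mixed smoothness.

This paper has three aims. The first is to find that exponent for every finite system of mixed Nikolskii conditions under which the functional is bounded with a polynomial margin (Theorems 1 and 3; the lower bound needs a large enough radius). The second is to attain it with one estimate, given only an upper bound on the orders of smoothness. The third is to show that this estimate and its vector version are efficient throughout the root $n$ zone, apart from its boundary (Theorems 1, 2 and 4). On and below that boundary we do not determine the best power of $\log n$.

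Section 2 describes the estimates and states the theorems. Section 3 computes the exponent in several cases and compares it with the result of Wu et al. (2014). Section 4 contains the proofs.

## 2 The proposed method

We split the frequency domain dyadically in each coordinate. At each resolution, a pilot sample divides space into a few regions, and the contribution of each region is estimated and thresholded separately. This keeps the noise from a region of high density from masking a signal elsewhere.

Several ingredients are borrowed. Tensor-product resolutions were used for adaptation to anisotropy by Neumann (2000). Treating large coefficients separately follows Cai and Low (2005, 2006). Medians over subsamples go back to Nemirovsky and Yudin (1983).

### 2.1 The proposed estimates

Inequalities between vectors are coordinatewise, $\mathbf 1=(1,\dots,1)$, and $\mathbf e_i$ is the $i$th unit vector. We write $\phi_g$ for the Fourier transform of $g$.

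Fix an integer $M\ge1$. Take a real, compactly supported scaling function $\Phi$ and wavelet $\Psi$ of class $C^{2m}$ such that $\int\Phi=1$, $\Psi$ is orthogonal to polynomials of degree less than $M$, and $|\phi_\Phi(t)|^2+|\phi_\Psi(t)|^2=|\phi_\Phi(t/2)|^2$ (Daubechies 1992). Set $K_0=\Phi$ and $K_j(x)=2^{j-1}\Psi(2^{j-1}x)$ for $j\ge1$. For a *level* $\mathbf j\in\{0,1,\dots\}^d$ put

$$K_{\mathbf j}(\mathbf x)=\prod_iK_{j_i}(x_i),\qquad \dot K_{\mathbf j}=2^{-\mathbf r\cdot\mathbf j}\partial^{\mathbf r}K_{\mathbf j}.$$

Then $\sum_{\mathbf j}|\phi_{K_{\mathbf j}}|^2=1$.

The *cells* of level $\mathbf j$ are the dyadic boxes with sides $2^{-\mathbf j}=(2^{-j_1},\dots,2^{-j_d})$. Their volume is $v=2^{-|\mathbf j|}$. The *ancestors* of a cell are the cells containing it, itself included. Let $I^*$ be the concentric enlargement of a cell $I$ by a fixed factor, so large that $K_{\mathbf j}(\mathbf x-\cdot)$ is supported in $I^*$ for all $\mathbf x\in I$. For a probability measure $P$ define

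$$p_I(P)=\frac{P(I^*)}{v},\qquad s_I(P)=\Big[\frac1v\int_I\{(K_{\mathbf j}*P)^2+(\dot K_{\mathbf j}*P)^2\}\Big]^{1/2}.$$

Put $\ell=\log n$, $k=2\lceil\ell^2\rceil+1$ and $N=\lfloor n/(2k)\rfloor$, and suppose $N\ge2$. Form $k$ *pilot blocks* and $k$ *main blocks* of $N$ observations each, all disjoint. The first two steps below are carried out at every level with $|\mathbf j|\le\ell^2$.

*Step 1: grouping the cells.* Evaluate $p_I$ and $s_I$ at the empirical measures of the pilot blocks, and let $\hat p_I$ and $\hat s_I$ be the medians. Call $I$ *heavy* if $Nv\hat p_I\ge\ell$, and *light* otherwise. Call a heavy cell *active* if $Nv\hat s_I^2\ge\ell\hat p_I$.

The *height* of a heavy cell is $\hat p_I$ rounded down to an integer power of 2. The height of a light cell is the largest height of its heavy ancestors, or 0 if it has none. The cells of level $\mathbf j$ are divided into the following $O(\ell^2)$ *groups*:

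- all active cells;
- for each height, the heavy inactive cells of that height;
- for each height, the light cells of that height.

*Step 2: estimating within a group.* We identify a group $\mathcal G$ with the union of its cells. For a main block $\mathbf y_1,\dots,\mathbf y_N$, let $N_I$ be the number of its points in $I^*$, and compute

$$\frac1{N(N-1)}\sum_{i\ne l}\int_{\mathcal G}K_{\mathbf j}(\mathbf x-\mathbf y_i)\dot K_{\mathbf j}(\mathbf x-\mathbf y_l)\,d\mathbf x
\qquad\text{and}\qquad\sum_{I\in\mathcal G}N_I(N_I-1). \tag{4}$$

Only finitely many cells contribute. Let $\hat\theta(\mathcal G)$ and $\hat T(\mathcal G)$ be the respective medians over the main blocks. Put $\tilde\theta(\mathcal G)=\hat\theta(\mathcal G)$ if

$$|\hat\theta(\mathcal G)|>\frac{\ell\{1+\hat T(\mathcal G)\}^{1/2}}{N^2v}, \tag{5}$$

and $\tilde\theta(\mathcal G)=0$ otherwise.

*Step 3: adding the levels.* Let $\tilde\phi$ be the sample characteristic function of all $n$ observations, and let $[\,\cdot\,]_n$ denote truncation to $[-n,n]$. The proposed estimate is

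$$\hat\psi_{\mathbf r}=\frac{(-1)^m}{(2\pi)^d}\int\mathbf t^{\mathbf r}\sum_{|\mathbf j|\le\sqrt\ell}|\phi_{K_{\mathbf j}}(\mathbf t)|^2\,\frac{n|\tilde\phi(\mathbf t)|^2-1}{n-1}\,d\mathbf t+\Big[\sum_{\sqrt\ell<|\mathbf j|\le\ell^2}2^{\mathbf r\cdot\mathbf j}\sum_{\mathcal G}\tilde\theta(\mathcal G)\Big]_n. \tag{6}$$

The vector (2) is estimated by $\hat{\boldsymbol\psi}_{2m}=(\hat\psi_{\mathbf r_i})_{1\le i\le d^{2m}}$.

### 2.2 Main theoretical results

Write $\Delta_{i,u}g(\mathbf x)=g(\mathbf x+u\mathbf e_i)-g(\mathbf x)$. For $e\subset\{1,\dots,d\}$ put $\Delta^e_{\mathbf u}=\prod_{i\in e}\Delta_{i,u_i}^M$, which is the identity if $e$ is empty. Let $\mathcal B$ be any finite nonempty subset of $[0,M)^d\times[1,\infty]$. We denote by $\mathcal F(\mathcal B,L)$ the class of densities that satisfy the following condition.

**Condition (B)** *For all $(\boldsymbol\beta,q)\in\mathcal B$, all $e\subset\{1,\dots,d\}$ and all $\mathbf u\in\mathbb R^d$,*

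$$\|\Delta^e_{\mathbf u}f\|_q\le L\prod_{i\in e}|u_i|^{\beta_i}. \tag{7}$$

The choice $\mathcal B=\{(\beta_i\mathbf e_i,q_i):1\le i\le d\}$ gives an anisotropic Nikolskii class. A single pair gives a class of dominating mixed smoothness. Adding the pair $(\mathbf 0,q)$ imposes a bound on $\|f\|_q$.

To define the exponent, call a triple $(\mathbf h,a,V)\in(0,1]^d\times(0,\infty)^2$ *admissible* if

$$\mathbf h^{\mathbf 1}\le V,\qquad aV\le1,\qquad aV^{1/q}\le\mathbf h^{\boldsymbol\beta}\quad\text{for all }(\boldsymbol\beta,q)\in\mathcal B. \tag{8}$$

Such a triple describes bumps of sides $\mathbf h$, height $a$ and total volume $V$.

Consider an admissible *signal* $(\mathbf h,a,V)$ and an admissible *background* $(\tilde{\mathbf h},\lambda,W)$ with $\mathbf h\le\tilde{\mathbf h}$. Put $v=\mathbf h^{\mathbf 1}$ and $\tilde v=\tilde{\mathbf h}^{\mathbf 1}$. The pair is *hidden at $n$* if

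$$a^2V\le n^{-1}\lambda(W/v)^{1/2} \tag{9}$$

and at least one of the following holds:

- (H1) $V\le W$ and $na^2v\le\lambda$;
- (H2) $V\le W$ and $nav\le1$;
- (H3) $n\lambda\tilde v\le1$ and $nav\le1$.

For real $n>1$, define $\gamma_{\mathbf r}=\gamma_{\mathbf r}(\mathcal B)$ by

$$n^{-\gamma_{\mathbf r}}=\sup\{\mathbf h^{-\mathbf r}a^2V:\ \text{the pair is hidden at }n\}. \tag{10}$$

In logarithms to base $n$, (10) consists of three linear programs in $2d+4$ variables that do not involve $n$. Thus $\gamma_{\mathbf r}$ does not depend on $n$. The point $\mathbf h=\tilde{\mathbf h}=\mathbf 1$, $V=W=1$, $a=\lambda=1/n$ is feasible for all three programs, so $\gamma_{\mathbf r}\le2$.

Under (H1) and (H2), the signal can be placed on top of the background. Under (H3), each piece of the background receives too few observations to be located, and the close pairs of observations that it produces can mask a signal situated elsewhere.

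The first two theorems describe the proposed estimates. Suprema over $f$ are taken over $\mathcal F(\mathcal B,L)$.

**Theorem 1** *Let $|\mathbf r|=2m$, and let $\mathcal B$ and $L$ be arbitrary with $\gamma_{\mathbf r}>0$. Then (1) converges absolutely on $\mathcal F(\mathcal B,L)$, and the following hold.*

(i) *There is a constant $C$ such that, for all large $n$,*

$$\sup_f\{\mathrm E_f(\hat\psi_{\mathbf r}-\psi_{\mathbf r})^2\}^{1/2}\le n^{-\min(\gamma_{\mathbf r},1/2)}(\log n)^C.$$

(ii) *If $\gamma_{\mathbf r}>1/2$, the weak derivative $f_{\mathbf r}$ is a function, $\sup_f\int f_{\mathbf r}^2f<\infty$, $\int f_{\mathbf r}f=\psi_{\mathbf r}$, and*

$$\sup_f\ n\,\mathrm E_f\Big[\hat\psi_{\mathbf r}-\psi_{\mathbf r}-\frac2n\sum_{i=1}^n\{f_{\mathbf r}(\mathbf x_i)-\psi_{\mathbf r}\}\Big]^2\to0. \tag{11}$$

*In particular, $n^{1/2}(\hat\psi_{\mathbf r}-\psi_{\mathbf r})\to N(0,4\mathrm{Var}\{f_{\mathbf r}(\mathbf x_1)\})$ in law.*

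**Theorem 2** *Suppose that $\gamma_{2m}:=\min_i\gamma_{2m\mathbf e_i}>0$.*

(i) *There is a constant $C$ such that, for all large $n$,*

$$\sup_f\{\mathrm E_f\|\hat{\boldsymbol\psi}_{2m}-\boldsymbol\psi_{2m}\|^2\}^{1/2}\le n^{-\min(\gamma_{2m},1/2)}(\log n)^C.$$

(ii) *If $\gamma_{2m}>1/2$, then $n^{1/2}(\hat{\boldsymbol\psi}_{2m}-\boldsymbol\psi_{2m})\to N(\mathbf 0,4\boldsymbol\Sigma_f)$ in law, where $\boldsymbol\Sigma_f$ is the covariance matrix of $(f_{\mathbf r_i}(\mathbf x_1))_i$. The matrix of second moments converges to $4\boldsymbol\Sigma_f$ uniformly in $f$.*

The next two theorems show that neither the exponent nor the covariance matrix can be improved, even when the class is known.

**Theorem 3** *There is $L_0=L_0(d,m,M)$ with the following property. If $L\ge L_0$ and $0<\gamma_{\mathbf r}<1/2$, then for all large $n$*

$$\inf_{\check\psi}\sup_f\ \mathrm P_f\big\{|\check\psi-\psi_{\mathbf r}|\ge n^{-\gamma_{\mathbf r}}(\log n)^{-14}\big\}\ge\tfrac14,$$

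*where the infimum is over all estimates. If $\gamma_{\mathbf r}\ge1/2$, the same holds with threshold $cn^{-1/2}$ for some $c>0$. Both statements hold for $\boldsymbol\psi_{2m}$, with $\gamma_{2m}$ in place of $\gamma_{\mathbf r}$.*

**Theorem 4** *Let $\gamma_{2m}>1/2$, $f\in\mathcal F(\mathcal B,L)$ and $L'>L$. Put*

$$H_n(f,c)=\{g\in\mathcal F(\mathcal B,L'):\|g^{1/2}-f^{1/2}\|_2\le cn^{-1/2}\}.$$

*For every non-negative definite matrix $\mathbf A$ and every sequence of estimates $\check{\boldsymbol\psi}_n$,*

$$\lim_{c\to\infty}\liminf_{n\to\infty}\sup_{g\in H_n(f,c)}n\,\mathrm E_g\|\{\check{\boldsymbol\psi}_n-\boldsymbol\psi_{2m}(g)\}\mathbf A^{1/2}\|^2\ge4\,\mathrm{tr}(\mathbf A\boldsymbol\Sigma_f),$$

*with equality for $\hat{\boldsymbol\psi}_{2m}$. The analogous statement holds for a single $\psi_{\mathbf r}$ with $\gamma_{\mathbf r}>1/2$.*

*Remark 1* The assumption $\gamma_{\mathbf r}>0$ is the polynomial margin mentioned in Section 1. It holds exactly when, for some $\epsilon>0$, all admissible triples satisfy $a^2V\le\mathbf h^{\mathbf r+\epsilon\mathbf 1}$. Necessity is Lemma 1(ii) below. Conversely, this bound gives $\lambda^2W\le1$. By (9), we then have $a^2V\le(\mathbf h^{\mathbf r+\epsilon\mathbf 1})^{1-u}(nv^{1/2})^{-u}\le\mathbf h^{\mathbf r}n^{-u}$ for small $u>0$.

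*Remark 2* When $\gamma_{\mathbf r}=1/2$, we do not decide whether the logarithm in Theorem 1(i) is needed. This is a boundary case: multiplying every $\boldsymbol\beta$ by $1+\epsilon$ makes the exponent exceed $1/2$. Indeed, a hidden pair for the new system becomes one for the old system when $\mathbf h,\lambda,n$ are replaced by $\mathbf h^{1+\epsilon}$ (coordinatewise), $\lambda v^{\epsilon/4}$ and $nv^{-\epsilon/4}$. So its value $\mathbf h^{-\mathbf r}a^2V$ is at most $n^{-1/2}v^{\epsilon/8}$. By (9), the value is also at most $n^{-1}v^{-2m-1/2}$. A weighted geometric mean of the two bounds proves the claim.

## 3 Explicit exponents

For $\beta_i>0$ and $q_i\in[1,\infty]$, define the affine functions of $t$

$$\alpha_i(t)=\frac{t(1-1/q_i)+(1-t)/q_i}{\beta_i},\qquad D_t=\sum_i\alpha_i(t),\qquad R_t=\sum_ir_i\alpha_i(t).$$

**Proposition 1** *Let $\mathcal N=\{(\beta_i\mathbf e_i,q_i):1\le i\le d\}$ and $\mathcal N_\infty=\mathcal N\cup\{(\mathbf 0,\infty)\}$.*

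(i) *If $D_0\le D_1$ and $R_0\le R_1<1$, then for both $\mathcal N$ and $\mathcal N_\infty$,*

$$\gamma_{\mathbf r}=\min\Big\{\frac{2(1-R_{1/2})}{2+D_{1/2}},\ \frac{(1-R_1)(2D_1+3)}{(D_1+1)(D_1+2)}\Big\}. \tag{12}$$

(ii) *Let $\mathcal T=\{t\in[0,1/2]:2t+D_t\ge1\}$. If $D_0\ge D_1$, $R_0\ge R_1$ and $R_t<1$ on $\mathcal T$, then for $\mathcal N_\infty$,*

$$\gamma_{\mathbf r}=\min_{t\in\mathcal T}\frac{1-R_t}{\min(2t+D_t,\ 1+D_t/2)}. \tag{13}$$

(iii) *If $\mathcal B=\{(\boldsymbol\beta,2)\}$ and $2\beta_i>r_i$ for all $i$, then $\gamma_{\mathbf r}=\min_i(4\beta_i-2r_i)/(4\beta_i+1)$.*

For $m=0$, parts (i) and (ii) cover every bounded anisotropic Nikolskii class. Cases outside the proposition are still covered by (10).

*Example 1* Let all $q_i=2$. Then $\gamma_{\mathbf r}>1/2$ exactly when $\sum_i(r_i+1/4)/\beta_i<1$. Here (12) agrees with the exponent of the squared testing rate of Comminges and Dalalyan (2013). For $\mathbf r=(2,0)$ one may take $\beta_1=5$ and $\beta_2=1/2$. This admits the product of a normal and a uniform density, which violates (3). Under the mixed smoothness of part (iii), the requirement is $\beta_i>r_i+1/4$ for each $i$, whatever the dimension.

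*Example 2* Let all $q_i=\infty$ and $m=0$. Then $\gamma_{\mathbf 0}>1/2$ exactly when $\sum_i1/\beta_i<(1+\sqrt{17})/2$. For compactly supported densities the critical value is 4 (see Goldenshluger and Lepski 2022, Sect. 4.2). The loss comes from (H3). Unbounded support is also known to slow down density estimation (Juditsky and Lambert-Lacroix 2004).

*Example 3* Let $d=2$, $\beta_1=\beta_2=3$, $q_1=\infty$ and $q_2=1$. Then $\mathcal N$ and $\mathcal N_\infty$ have the same admissible triples, and

$$\gamma_{(2,0)}=\tfrac{11}{28},\qquad\gamma_{(1,1)}=\tfrac47,\qquad\gamma_{(0,2)}=\tfrac{11}{21}.$$

Both directions have the same order of smoothness. Yet $\psi_{(2,0)}$ has no uniformly root $n$ estimate when $L\ge L_0$, while the other two functionals are estimated efficiently.

We now return to the setting of Wu et al. (2014).

**Corollary 1** *Take $M>2m+d/4$ and assume (3). If $p_0>2m+3d/4$, the conclusions of Theorems 1(ii), 2(ii) and 4 hold on a class containing $f$. Otherwise*

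$$\|\hat{\boldsymbol\psi}_{2m}-\boldsymbol\psi_{2m}\|=O_p\big(n^{-(4p_0-4m-2d)/(4p_0-d)}(\log n)^C\big).$$

*Remark 3* The exponent of Wu et al. has the same numerator and the larger denominator $4p_0$. Their rates for $p_0\le2m+d$ are therefore not optimal. This is what the classical isotropic theory suggests, since the exponent in Corollary 1 is $4(s-m)/(4s+d)$ with $s=p_0-d/2$. Their conjectured covariance matrix is optimal in the local minimax sense of Theorem 4.

## 4 Proofs

We write $\gamma=\gamma_{\mathbf r}$. Constants $c,C>0$ may depend on $d,m,M,\mathcal B,L$ and the wavelets, but not on $f$, $n$ or the level. The sample size is taken sufficiently large, uniformly in $f$. Lemmas 1–5 assume $\gamma>0$ and $f\in\mathcal F(\mathcal B,L)$.

**Lemma 1** (i) *Consider two admissible triples with $\mathbf h\le\tilde{\mathbf h}$, and real numbers $n,A\ge1$. If one of (H1)–(H3) holds after its right sides are multiplied by $A$, then*

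$$\mathbf h^{-\mathbf r}\min\{a^2V,\ n^{-1}\lambda(W/v)^{1/2}\}\le A^Cn^{-\gamma}.$$

(ii) *Every admissible triple satisfies $\mathbf h^{-\mathbf r}a^2V\le v^{\gamma/2}$.*

*Proof* (i) By lowering $a$, we may assume (9) without changing the minimum. In logarithmic variables $\mathbf y$, the relevant program maximizes $\mathbf c\cdot\mathbf y$ subject to $\mathbf B\mathbf y\le(\log n)\mathbf b$. Its value for $n>1$ is $-\gamma'\log n$, where $\gamma\le\gamma'\le2$. By duality there is a fixed $\mathbf u\ge\mathbf 0$ with $\mathbf B^\top\mathbf u=\mathbf c$ and $\mathbf u\cdot\mathbf b=-\gamma'$. The relaxed constraints therefore give $\mathbf c\cdot\mathbf y\le-\gamma'\log n+|\mathbf u|\log A$.

(ii) Pair the triple with itself and take $n=(a^2Vv)^{-1/2}\ge(aV)^{-1}\ge1$. Then (9) and (H2) hold, so $\mathbf h^{-\mathbf r}a^2V\le(a^2Vv)^{\gamma/2}\le1$. In particular $a^2V\le1$, and the claim follows. □

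Let $p_I$ and $s_I$ be the values at the true distribution. A *test function* for a cell $I$ of level $\mathbf j$ is a product $g(\mathbf x)=\prod_ig_i(x_i)$ in which $g_i$ vanishes off the $i$th side of $I^*$, satisfies $|g_i|\le2^{j_i}$, and is orthogonal to polynomials of degree less than $M$ whenever $j_i\ge1$. Let $b_I$ be the supremum of $|\int gf|$ over test functions.

For $\mathbf x\in I$, both $K_{\mathbf j}(\mathbf x-\cdot)$ and $\dot K_{\mathbf j}(\mathbf x-\cdot)$ are bounded multiples of test functions. Also, the boxes $I^*$ of one level have bounded overlap. Hence

$$s_I\le Cb_I,\qquad b_I\le p_I\le1/v,\qquad\sum_Ivp_I\le C. \tag{14}$$

**Lemma 2** (i) *If $b_I\ge x>0$ on a family of cells of level $\mathbf j$ with total volume $V>0$, then $(2^{-\mathbf j},x/C,V)$ is admissible.*

(ii) *We have $p_I\le C\sum_{I'}b_{I'}$, where the sum is over the ancestors of $I$.*

*Proof* (i) First let $d=1$, $j\ge1$ and $h=2^{-j}$. Let $U$ be a sum of $M$ independent uniform variables on $[0,1]$. The Steklov mean $f^h(x)=\mathrm E\sum_{l=1}^M(-1)^{l+1}\binom Mlf(x+lhU)$ satisfies

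$$f-f^h=(-1)^M\mathrm E\Delta^M_{hU}f,\qquad h^M(f^h)^{(M)}=\sum_{l=1}^M(-1)^{l+1}\binom Ml l^{-M}\Delta^M_{lh}f.$$

By its vanishing moments, a test function has the form $g=h^MG^{(M)}$ with $|G|\le Ch^{-1}1_{I^*}$. Thus

$$\int gf=\int g(f-f^h)+(-1)^M\int G\,h^M(f^h)^{(M)}.$$

For general $d$, apply this identity successively in each coordinate of $e=\{i:j_i\ge1\}$. We obtain a fixed finite measure $\nu$ on $[0,M]^e$ such that

$$b_I\le C\int\frac1v\int_{I^*}|\Delta^e_{(u_i2^{-j_i})}f(\mathbf x)|\,d\mathbf x\,\nu(d\mathbf u).$$

The inequalities of Minkowski and Jensen, bounded overlap and (7) give $\|\sum_Ib_I1_I\|_q\le C2^{-\boldsymbol\beta\cdot\mathbf j}$ for each $(\boldsymbol\beta,q)\in\mathcal B$. Together with (14), this yields (8).

(ii) In one dimension, let $J_0\supset\dots\supset J_j$ be the enlarged ancestors, and put $u_j=2^j1_{J_j}$. For $l<j$, let $u_l$ vanish off $J_l$ and equal on $J_l$ the polynomial of degree less than $M$ that has the same moments of order less than $M$ as $u_j$. Equivalence of norms on polynomials gives

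$$\|u_l\|_\infty^2\le C2^l\int u_l^2=C2^l\int u_lu_j\le C2^l\|u_l\|_\infty.$$

So $|u_l|\le C2^l$. Each term of $u_j=u_0+\sum_{l<j}(u_{l+1}-u_l)$ is therefore a bounded multiple of a test function, of level 0 or $l$ respectively. Multiply these decompositions over the coordinates and integrate against $f$. □

For a family $\mathcal G$ of cells of one level, let $|\mathcal G|$ be its volume and put

$$S=\sum_{\mathcal G}vs_I^2,\qquad Y=\sum_{\mathcal G}vp_Is_I^2,\qquad Z=\sum_{\mathcal G}vp_I^2,\qquad\sigma=N^{-1}(Z/v)^{1/2}.$$

Given a number $z\ge|\mathbf j|+2$, we write $x\preceq y$ for $x\le Cz^Cy$.

**Lemma 3** *Let $\mathcal G$ be a nonempty family of cells of level $\mathbf j$.*

(i) *Suppose that $0\le x_I\le Cb_I$ and $X=\sum_{\mathcal G}vx_I^2\ge2^{-z^2}$. Then there is an admissible $(2^{-\mathbf j},a,V)$ with $X\preceq a^2V$, $V\le|\mathcal G|$, and $a\le x_I$ for some $I\in\mathcal G$.*

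(ii) *Suppose that each cell of $\mathcal G$ has an ancestor $I'$ with $p_{I'}\ge\mu>0$. Then there is an admissible $(\tilde{\mathbf h},\lambda,W)$ with $\tilde{\mathbf h}\ge2^{-\mathbf j}$, $\mu\preceq\lambda$ and $|\mathcal G|\preceq W$.*

(iii) *Suppose that $Y\ge2^{-z^2}$. If $\gamma\ge1/2$, then $2^{\mathbf r\cdot\mathbf j}Y^{1/2}\preceq v^{(2\gamma-1)/4}$. If $\gamma<1/2$ and $Nvs_I^2\ge p_I$ on $\mathcal G$, then $2^{\mathbf r\cdot\mathbf j}(Y/N)^{1/2}\preceq N^{-\gamma}$.*

*Proof* (i) By (14), the cells with $x_I\le c2^{-z^2}$ contribute at most $X/2$. The other values of $x_I$ fall into $O(z^2)$ dyadic intervals. Apply Lemma 2(i) to the cells of the interval that contributes most.

(ii) By Lemma 2(ii), each cell of $\mathcal G$ has an ancestor $I''$ with $b_{I''}\ge\mu/(Cz^d)$. There are at most $z^d$ ancestor levels. At one of them, these ancestors have total volume at least $|\mathcal G|/z^d$. Apply Lemma 2(i) at that level.

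(iii) As in (i), there is a subfamily of volume $V$ on which $s_I\in[x,2x)$ and $p_I\in[\mu,2\mu)$, with $Y\preceq\mu x^2V$. Take $a=x/C$, with $C$ so large that $(2^{-\mathbf j},a,V)$ is admissible and $a\le\mu$. Put

$$n_0=\frac{\mu}{a^2V}\ge1,\qquad y=2^{\mathbf r\cdot\mathbf j}a^2V.$$

Then $2^{\mathbf r\cdot\mathbf j}Y^{1/2}\preceq yn_0^{1/2}$. Part (ii), applied to the subfamily, supplies a background with

$$V\preceq W,\qquad n_0a^2v\le\mu\preceq\lambda,\qquad a^2V=\mu/n_0\preceq n_0^{-1}\lambda(W/v)^{1/2}.$$

Lemma 1, with (H1), gives $y\preceq n_0^{-\gamma}$ and $y\le v^{\gamma/2}$. If $\gamma\ge1/2$, it follows that $yn_0^{1/2}\preceq y^{1-1/(2\gamma)}\le v^{(2\gamma-1)/4}$. In the other case $n_0\le CN$, so $y(n_0/N)^{1/2}\le Cy(n_0/N)^\gamma\preceq N^{-\gamma}$. □

Let $S_{\mathbf j}$ and $Y_{\mathbf j}$ be the sums over all cells of level $\mathbf j$. Lemmas 1(ii) and 3, with $z=|\mathbf j|+2$, give

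$$2^{\mathbf r\cdot\mathbf j}S_{\mathbf j}\le C(|\mathbf j|+2)^C2^{-\gamma|\mathbf j|/2}, \tag{15}$$

$$2^{\mathbf r\cdot\mathbf j}Y_{\mathbf j}^{1/2}\le C(|\mathbf j|+2)^C2^{-(2\gamma-1)|\mathbf j|/4}\qquad\text{if }\gamma\ge1/2. \tag{16}$$

Both bounds are immediate when the sum in question is below $2^{-z^2}$.

We shall use the following property of medians. Suppose that each of $k$ independent variables leaves an interval with probability at most $\epsilon/16$, where $\epsilon\le1$. Then their median leaves it with probability at most

$$2^k(\epsilon/16)^{k/2}\le2^{-k}\epsilon. \tag{17}$$

**Lemma 4** *For a fixed family $\mathcal G$ of level $\mathbf j$, put $\theta(\mathcal G)=\int_{\mathcal G}(K_{\mathbf j}*f)(\dot K_{\mathbf j}*f)$. With probability at least $1-2^{1-k}$,*

$$|\tilde\theta(\mathcal G)-\theta(\mathcal G)|\le C\ell\min\{S,\ \sigma+(Y/N)^{1/2}\}.$$

*Proof* The first statistic in (4) is a U-statistic with mean $\theta=\theta(\mathcal G)$, and $|\theta|\le S$. Its kernel is bounded in absolute value by $Cv^{-1}\sum_{\mathcal G}1_{I^*}(\mathbf y_1)1_{I^*}(\mathbf y_2)$, so it has second moment at most $CZ/v$. The conditional mean of the kernel given either argument is bounded by $C\sum_{\mathcal G}s_I1_{I^*}$, so it has second moment at most $CY$. Hoeffding's variance formula, Chebyshev's inequality and (17) give

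$$|\hat\theta-\theta|\le C\{\sigma+(Y/N)^{1/2}\} \tag{18}$$

with probability at least $1-2^{-k}$. Since $p_I\le N\sigma$ on $\mathcal G$, we also have $Y/N\le S\sigma$.

The second statistic in (4) has mean $\zeta=N(N-1)vZ$. By the same formula, its variance is at most

$$C\sum_{\mathcal G}\{(Nvp_I)^2+(Nvp_I)^3\}\le C(\zeta+\zeta^{3/2}).$$

Hence $|\hat T-\zeta|\le\zeta/2+C$ with probability at least $1-2^{-k}$. As $\hat T\ge0$, this gives $1+\hat T\asymp1+\zeta$. The threshold in (5) is then of exact order $\ell(\sigma+\sigma_0)$, where $\sigma_0=1/(N^2v)$. Since $S\le CZ$, we have $\min(S,\sigma_0)\le C(Z\sigma_0)^{1/2}=C\sigma$.

If $S\le\sigma+\sigma_0$, then $S\le C\sigma$, and (18) puts $|\hat\theta|$ below the threshold. The error is then $|\theta|\le S$.

If $S>\sigma+\sigma_0$, then $\sigma_0\le C\sigma$. The error is at most the threshold plus the bound (18), hence at most $C\ell\{\sigma+(Y/N)^{1/2}\}$. In this case $\sigma+(Y/N)^{1/2}\le2S$. □

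**Lemma 5** *With probability at least $1-n^{-10}$, every group of every level $|\mathbf j|\le\ell^2$ satisfies*

$$2^{\mathbf r\cdot\mathbf j}|\tilde\theta(\mathcal G)-\theta(\mathcal G)|\le\ell^C\big\{n^{-\gamma}+n^{-1/2}2^{-(2\gamma-1)_+|\mathbf j|/4}\big\}.$$

*Proof* The values of $p_I$ and $s_I$ computed from one pilot block have mean squared error at most $Cp_I/(Nv)$. For $s_I$ this follows from the triangle inequality in $L^2(I)$. By Chebyshev's inequality and (17),

$$|\hat p_I-p_I|+|\hat s_I-s_I|\le\frac{C(1+Nvp_I)^{1/2}}{Nv}$$

except with probability $2^{1-k}\min(1,Nvp_I)$. By (14), these probabilities sum to at most $CN2^{-k}$ on each level.

Conditionally on the pilot blocks, apply Lemma 4 to each group. The total probability of all failures is at most $\ell^Cn2^{-k}\le n^{-10}$. Outside this event:

- heavy cells satisfy $p_I/2\le\hat p_I\le2p_I$;
- light cells satisfy $Nvp_I\le2\ell$;
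- active cells satisfy $Nvs_I^2\ge p_I$;
- all other cells satisfy $Nvs_I^2\le C\ell p_I$. For light cells this uses $s_I\le Cp_I$.

Take $z=\ell^2+2$. An error of at most $C\ell2^{-z^2/2}$ is below $n^{-2}$ even after multiplication by $2^{\mathbf r\cdot\mathbf j}$, so it may be ignored. The claim for the active group now follows from Lemmas 4 and 3(iii).

Every other group has $Y/N\le C\ell\sigma^2$, so its error is $\preceq\min(S,\sigma)$. We may assume $S\ge2^{-z^2/2}$. Lemma 3(i), with $x_I=s_I$, gives a signal $(2^{-\mathbf j},a,V)$ with $S\preceq a^2V$, $V\le|\mathcal G|$ and $a\le s_I$ for some $I\in\mathcal G$.

It remains to find a background with $\tilde{\mathbf h}\ge2^{-\mathbf j}$ and $Z\preceq\lambda^2W$ for which one of (H1)–(H3) holds at $N$, with $\preceq$ in place of $\le$. Lemma 1(i) then gives $2^{\mathbf r\cdot\mathbf j}\min(S,\sigma)\preceq N^{-\gamma}$. Let $\Lambda$ be the height of the group.

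*Heavy inactive cells.* Here $\Lambda/2\le p_I\le4\Lambda$. Lemma 3(ii) gives a background with $\Lambda\preceq\lambda$ and $|\mathcal G|\preceq W$. Thus $Z\preceq\lambda^2W$, $V\preceq W$ and $Na^2v\le C\ell\Lambda\preceq\lambda$. This is (H1).

*Light cells.* Here $Nav\le C\ell$. Every heavy ancestor $I'$ of a cell of $\mathcal G$ has $b_{I'}\le4\Lambda$. Let $X_{\mathbf j'}$ be the sum of $2^{-|\mathbf j'|}b_{I'}^2$ over all light cells of level $\mathbf j'$. Squaring the bound in Lemma 2(ii) and summing over $\mathcal G$ gives

$$Z\preceq\Lambda^2|\mathcal G|+\max_{\mathbf j'\le\mathbf j}X_{\mathbf j'},$$

where the first term is absent if $\Lambda=0$.

Suppose that the first term is the larger. Each cell of $\mathcal G$ then has an ancestor with $p_{I'}\ge\Lambda/2$. Lemma 3(ii) gives a background with $Z\preceq\lambda^2W$ and $V\preceq W$. This is (H2).

Otherwise $Z\preceq X_{\mathbf j'}$ for some $\mathbf j'\le\mathbf j$. Since $S\le CZ$, we have $X_{\mathbf j'}\ge2^{-z^2}$. Apply Lemma 3(i) to the light cells of level $\mathbf j'$, with $x_{I'}=b_{I'}$. It gives an admissible $(2^{-\mathbf j'},\lambda,W)$ with $Z\preceq\lambda^2W$ and $N\lambda2^{-|\mathbf j'|}\le2\ell$. This is (H3). □

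*Proof of Theorem 1* By the Cauchy–Schwarz inequality and Plancherel's formula,

$$\int|\mathbf t^{\mathbf r}||\phi_{K_{\mathbf j}}|^2|\phi_f|^2\le C2^{\mathbf r\cdot\mathbf j}S_{\mathbf j}.$$

So (15) shows that (1) converges absolutely and is bounded on the class. Moreover, $\psi_{\mathbf r}=\sum_{\mathbf j}2^{\mathbf r\cdot\mathbf j}\int(K_{\mathbf j}*f)(\dot K_{\mathbf j}*f)$.

The levels with $|\mathbf j|>\ell^2$ contribute $O(n^{-2})$. By Lemma 5, the second term of (6) estimates the contribution of its levels with root mean squared error at most

$$\ell^C\big\{n^{-\gamma}+n^{-1/2}2^{-(2\gamma-1)_+\sqrt\ell/4}\big\}+2n^{-4}. \tag{19}$$

The last term accounts for the exceptional event, on which truncation bounds the error by $2n$. If $\gamma>1/2$, then (19) is $o(n^{-1/2})$.

Define the even function $Q_{\mathbf j}$ by

$$Q_{\mathbf j}(\mathbf y_1-\mathbf y_2)=\int K_{\mathbf j}(\mathbf x-\mathbf y_1)\,\partial^{\mathbf r}K_{\mathbf j}(\mathbf x-\mathbf y_2)\,d\mathbf x.$$

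Put $Q^{(J)}=\sum_{|\mathbf j|\le J}Q_{\mathbf j}$ and $F_J=Q^{(J)}*f$. The first term of (6) is the U-statistic with kernel $Q^{(J)}(\mathbf y_1-\mathbf y_2)$ for $J=\sqrt\ell$, and it is unbiased for its levels. Its kernel is bounded by $C2^{CJ}=n^{o(1)}$. By Hoeffding's decomposition, its error is

$$\frac2n\sum_{i=1}^n\{F_J(\mathbf x_i)-\mathrm EF_J(\mathbf x_1)\} \tag{20}$$

plus a remainder of root mean square at most $n^{-1+o(1)}$. The root mean square of (20) is at most $n^{-1/2+o(1)}$. This proves (i) for $\gamma<1/2$.

Next, $|Q_{\mathbf j}*f|\le C2^{\mathbf r\cdot\mathbf j}\sum_Is_I1_{I^*}$, so $\|Q_{\mathbf j}*f\|_{L^2(f)}\le C2^{\mathbf r\cdot\mathbf j}Y_{\mathbf j}^{1/2}$. For $\gamma\ge1/2$, (16) gives $\|F_{\sqrt\ell}\|_{L^2(f)}\le\ell^C$, which completes (i).

For $\gamma>1/2$, (16) shows that $F_J$ converges in $L^2(f)$ as $J\to\infty$. The convergence is uniform over the class, and the norms are uniformly bounded.

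To identify the limit, let $f_0$ be the standard normal density. Both $f_0$ and $(f+f_0)/2$ satisfy Condition (B) with a larger radius. Applying the preceding conclusion to them and using linearity, we see that $Q^{(J)}*f$ converges in $L^2(f_0)$, and hence locally in $L^2$. Its Fourier transform shows that it converges to $\partial^{\mathbf r}f$ as a distribution. Thus the limit is $f_{\mathbf r}$, and $\int f_{\mathbf r}f=\lim\int F_Jf=\psi_{\mathbf r}$.

Replacing $F_J$ by $f_{\mathbf r}$ in (20) now proves (11). □

*Proof of Theorem 2* Since $\mathbf h^{-\mathbf r}\le\max_ih_i^{-2m}$, we have $\gamma_{2m}=\min_{|\mathbf r|=2m}\gamma_{\mathbf r}$. Apply Theorem 1 to each component, and use (11) with the multivariate central limit theorem. □

*Proof of Theorem 3* We use priors with matching moments, as in Lepski et al. (1999) and, for Poisson mixtures, Wu and Yang (2016). Masking light elements by heavier ones is familiar from closeness testing for discrete distributions (Batu et al. 2013).

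*Building blocks.* Choose a smooth $\eta$ with values in $[0,1]$, supported in $(-1,2)^d$ and equal to 1 on $[0,1]^d$. Choose a smooth $\chi_+$ with values in $[0,1]$, supported in $(0,1)^d$, such that $\psi_{\mathbf r}(\chi_+)\ne0$. A fixed bump multiplied by $\{1+\cos(\tau\sum_ix_i)\}/2$ will do for large $\tau$. The function $\chi_0(\mathbf x)=\chi_+(2\mathbf x)-\chi_+(2\mathbf x-\mathbf 1)$ has integral zero and $\psi_{\mathbf r}(\chi_0)\ne0$.

Consider the densities proportional to $\eta+\xi\chi_0$ for $\xi=1/2$ and $\xi=1/2+cn^{-1/2}$. Their squared Hellinger distance is $O(c^2/n)$, and their functionals differ by order $cn^{-1/2}$. Taking $c$ small proves the $n^{-1/2}$ bound.

Now let $0<\gamma<1/2$. Take a hidden pair that attains (10) and whose entries are fixed powers of $n$. Put

$$\omega=\lceil\ell^9\rceil,\qquad\delta=\lceil\ell\rceil^{-4},\qquad\Gamma=\delta n^{-\gamma}/\omega\asymp\ell^{-13}n^{-\gamma}.$$

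Note that $\delta\omega^{1/2}\to\infty$.

Markov's polynomial inequality gives $|p''(0)/2|\le2\delta^{-1}\sup_{[0,1]}|p|$ for polynomials of degree at most $\lceil\ell\rceil$. By the Hahn–Banach theorem, the functional $p\mapsto p''(0)/2$ on these polynomials is represented by a signed measure on $[0,1]$ of total variation at most $2/\delta$. Its positive and negative parts have equal mass. Multiply them by $\delta$ and add equal masses at 0. This gives probability measures $\nu_0,\nu_1$ whose moments up to order $\lceil\ell\rceil$ agree, except that their second moments differ by $\delta$.

A *site* is a translate of $\prod_i(-\tilde h_i,2\tilde h_i)$. A *plateau* on a site is the corresponding translate of $(\lambda/\omega)\eta(\mathbf x/\tilde{\mathbf h})$. The central box of a site contains $B=\prod_i\lfloor\tilde h_i/h_i\rfloor\asymp\tilde v/v$ disjoint *slots* with sides $\mathbf h$. A *bump* in a slot is a translate of $\xi(a/\omega)\chi(\mathbf x/\mathbf h)$. Under prior $i\in\{0,1\}$, the amplitudes $\xi$ are drawn independently from $\nu_i$. All sites are disjoint.

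*Case 1: $V\le W$.* Put plateaus on $\omega\lceil W/\tilde v\rceil$ sites. Each of the resulting $T\asymp\omega W/v$ slots independently receives a bump with probability $\varpi=V/(2W)$. If $a\le\lambda$, use $\chi=\chi_0$; each of (H1)–(H3) then implies $na^2v\le\lambda$. If $a>\lambda$, use $\chi=\chi_+$; each of them then implies $nav\le1$.

*Case 2: $V>W$.* Now (H3) holds. Use $\chi=\chi_+$ and $T=\omega\lceil V/v\rceil$ sites. Independently, each site receives a plateau with probability $\varpi=Wv/(2V\tilde v)\le1/2$, or instead one bump in a uniformly chosen slot with probability $1/2$. Otherwise it stays empty.

In both cases let $g$ be the sum of the plateaus, the bumps, and a fixed smooth compactly supported density placed away from the sites. Then $g\ge0$. Put $f=g/\int g$.

*Membership in the class.* The expected numbers of bumps and plateaus are of orders $\omega V/v$ and $\omega W/\tilde v$. Both tend to infinity, so with probability tending to one neither number exceeds twice its mean. On this event the sum $g_1$ of the bumps satisfies, by (8),

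$$\|\Delta^e_{\mathbf u}g_1\|_q\le C\frac a\omega(\omega V)^{1/q}\prod_{i\in e}\min(1,|u_i|/h_i)^M\le C\prod_{i\in e}|u_i|^{\beta_i}.$$

The plateaus obey the same final bound, and $1\le\int g\le C$. These constants depend only on $d,m,M$. Thus $f\in\mathcal F(\mathcal B,L_0)$ on this event.

*Separation of the functionals.* A bump adds $c_2\xi^2+c_1\xi$ to $\psi_{\mathbf r}(g)=\int g\,\partial^{\mathbf r}g$, where $c_2=\psi_{\mathbf r}(\chi)\mathbf h^{-\mathbf r}a^2v/\omega^2$. The cross term $c_1$ vanishes unless $m=0$ and $a>\lambda$ in Case 1, and then $|c_1|\le C|c_2|$. The two prior means of $\psi_{\mathbf r}(g)$ therefore differ by order $\delta|c_2|\omega V/v\asymp\Gamma$. The total contribution of the bumps has standard deviation at most

$$C|c_2|(\omega V/v)^{1/2}\le C\omega^{-3/2}n^{-\gamma}=o(\Gamma).$$

In Case 2 the plateaus are random too. Their contribution has standard deviation at most $C\omega^{-3/2}\tilde{\mathbf h}^{-\mathbf r}\lambda^2(W\tilde v)^{1/2}$. Since $\tilde v\le W$ and $n\lambda\tilde v\le1$,

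$$\lambda^2(W\tilde v)^{1/2}\le\min\{\lambda^2W,\ n^{-1}\lambda(W/\tilde v)^{1/2}\}.$$

Apply Lemma 1(i) to the background paired with itself, which satisfies (H2). This bounds the standard deviation by $C\omega^{-3/2}n^{-\gamma}=o(\Gamma)$.

The mass $\int g$ has the same mean under both priors. It is constant when $\chi=\chi_0$. Otherwise each random piece has mass $O(1/n)$ and the expected total mass is bounded, so $\int g$ has variance $O(1/n)$.

Now $\psi_{\mathbf r}(f)=\psi_{\mathbf r}(g)/(\int g)^2$, the functional is bounded on the class, and $n^{-1/2}=o(\Gamma)$. Hence, under the two priors, $\psi_{\mathbf r}(f)$ lies within $o_p(\Gamma)$ of two numbers that are at least $c\Gamma$ apart.

*Closeness of the mixtures.* Observe a Poisson process with intensity $2ng$. Under either prior, its restrictions to the $T$ units are independent, where the units are slots in Case 1 and sites in Case 2. The rest of the process is independent of them and has the same law under both priors.

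Let $\rho_0,\rho_1$ be the mixture densities on one unit. Expand in powers of $\xi$ and write $\rho_1-\rho_0=u+\varepsilon$. Here $u$ comes from $\xi^2$, and $\varepsilon$ comes from the powers above $\lceil\ell\rceil$. Distinguishing the sets $|\varepsilon|\ge|u|$ and $|\varepsilon|<|u|$, we get

$$\int(\rho_1^{1/2}-\rho_0^{1/2})^2\le4\int_{u\ne0}\frac{u^2}{\rho_0}+2\int|\varepsilon|. \tag{21}$$

We check below that the coefficient of $\xi^l$ has $L^1$ norm at most $(l!)^{-1/2}$. Since $T\le n^C$, this implies $T\int|\varepsilon|\to0$.

In Case 1, take densities with respect to the Poisson law without a bump, so that $\rho_0\ge1/2$. For the slot at the origin, the likelihood ratio is

$$\mathcal L(\xi)=\exp\Big(-\frac{2n\xi av}{\omega}\int\chi\Big)\prod_{\mathbf x}\Big\{1+\frac{\xi a}{\lambda}\chi(\mathbf x/\mathbf h)\Big\}=\sum_l\xi^l\mathcal L_l,$$

where the product is over the observed points. We have $\mathrm E\mathcal L(\xi)\mathcal L(\xi')=\exp(\xi\xi'y)$ with $y=2na^2v\int\chi^2/(\lambda\omega)$. Thus $\mathrm E\mathcal L_l^2=y^l/l!$.

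If $a\le\lambda$, then $y\le1$, which gives the coefficient bound. If $a>\lambda$, replacing all terms of the expansion by their absolute values gives $\mathrm E|\mathcal L_l|\le(4nav/\omega)^l/l!\le1/l!$. In both cases, by (9),

$$T\int\frac{u^2}{\rho_0}\le T\varpi^2y^2\le\frac C\omega\,\frac{n^2a^4V^2v}{\lambda^2W}\le\frac C\omega.$$

In Case 2, use Lebesgue measure divided by $l!$ on configurations of $l$ points. A Poisson process with intensity $\mu$ then has density $\exp(-\int\mu)\prod_{\mathbf x}\mu(\mathbf x)$. Put $a_*=2na/\omega$ and $\lambda_*=2n\lambda/\omega$. A bump in slot $s$ has intensity $\xi\mu_s$, where $0\le\mu_s\le a_*$ and $\bar\mu=\int\mu_s\le a_*v\le2/\omega$. The coefficient of $\xi^l$ has $L^1$ norm at most $(2\bar\mu)^l/l!$, as required.

Averaged over slots, the coefficient of $\xi^2$ equals

$$\frac{\bar\mu^2}2,\qquad-\frac{\bar\mu}B\sum_s\mu_s(\mathbf x),\qquad\frac1B\sum_s\mu_s(\mathbf x)\mu_s(\mathbf y)$$

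on configurations of 0, 1 and 2 points respectively, and it vanishes on all others. On configurations of $l\le2$ points in the central box, the possibility of a plateau gives $\rho_0\ge c\varpi\lambda_*^l$. Since $\lambda_*Bv\le1$ and $\varpi B\asymp W/V$,

$$T\int\frac{u^2}{\rho_0}\le\frac{CTa_*^4}{\varpi}\Big(v^4+\frac{v^3}{B\lambda_*}+\frac{v^2}{B\lambda_*^2}\Big)\le\frac{CTa_*^4v^2}{\varpi B\lambda_*^2}\le\frac C\omega\,\frac{n^2a^4V^2v}{\lambda^2W}\le\frac C\omega.$$

Squared Hellinger distance is subadditive over independent components. By (21), the total variation distance between the two mixtures tends to zero in both cases.

*Conclusion.* With probability tending to one, the process has at least $n$ points. Given $g$, a random selection of $n$ of them is a sample from $f$. Suppose that an estimate had error below $n^{-\gamma}\ell^{-14}=o(\Gamma)$ with probability above $3/4$ throughout the class. It would yield a test between the mixtures with both error probabilities at most $1/4+o(1)$, which is impossible. For the vector, apply the result to a component with $\gamma_{\mathbf r}=\gamma_{2m}$. □

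*Proof of Theorem 4* Let $w$ be a real trigonometric polynomial, with arbitrary real frequencies, such that $\int wf=0$. By uniqueness of Fourier transforms, these functions form a dense linear subspace of the mean-zero functions in $L^2(f)$. We first show that $f(1+\vartheta w)\in\mathcal F(\mathcal B,L')$ for small $|\vartheta|$.

It suffices to show that multiplication by $\exp(\mathrm itx_i)$ preserves (7) up to a constant. This multiplication commutes with differences in the other coordinates. Apply those differences, divide by the corresponding powers in (7), and call the result $G$. Then $\|G\|_q\le C$ and $\|\Delta^M_{i,u}G\|_q\le C|u|^{\beta_i}$.

Let $\omega_l$ be the $l$th $L^q$ modulus of smoothness of $G$ in direction $i$. For $1\le l<M$ and $0<u\le1$, Marchaud's inequality (DeVore and Lorentz 1993, Chap. 2) states that

$$\omega_l(u)\le Cu^l\Big\{\|G\|_q+\int_u^1\omega_M(s)s^{-l-1}ds\Big\}.$$

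Hence $\omega_l(u)\le Cu^{\min(l,\beta_i)}\log(2/u)$. Since $\beta_i<M$, the Leibniz rule for differences gives, for $|u|\le1$,

$$\|\Delta^M_{i,u}\{\exp(\mathrm itx_i)G\}\|_q\le C_t\sum_{l=0}^M|u|^{M-l}\|\Delta^l_{i,u}G\|_q\le C_t|u|^{\beta_i}.$$

For $|u|>1$ the final bound is trivial. So the paths stay in $\mathcal F(\mathcal B,L')$.

The path $f(1+\vartheta w)$ has score $w$. Along it, $\psi_{\mathbf r}$ is quadratic in $\vartheta$, with derivative $2\lim_J\int F_Jwf=2\int f_{\mathbf r}wf$ at zero. The efficient influence function is therefore $2(f_{\mathbf r_i}-\psi_{\mathbf r_i})_i$.

We apply the local asymptotic minimax theorem (van der Vaart 1998, Theorem 25.21). For a differentiable functional, a linear tangent set and a subconvex loss, it concerns the lower limit of the maximal normalized risk along finitely many paths at $\vartheta=n^{-1/2}$. It states that the supremum of this quantity over finite sets of paths is at least the expected loss under the centered normal law with the covariance of the efficient influence function. At $\vartheta=n^{-1/2}$, any finite set of our paths lies in $H_n(f,c)$ for large $c$ and $n$. This proves the inequality.

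By Theorem 2(ii), the normalized risk of $\hat{\boldsymbol\psi}_{2m}$ is $4\,\mathrm{tr}(\mathbf A\boldsymbol\Sigma_g)+o(1)$, uniformly over $g\in\mathcal F(\mathcal B,L')$. The matrix $\boldsymbol\Sigma_g$ is the uniform limit of the covariance matrices formed from the functions $Q^{(J)}*g$. Each of these is continuous in $g\in L^1$, because $Q^{(J)}$ is bounded. Hence $\boldsymbol\Sigma_g\to\boldsymbol\Sigma_f$ uniformly on $H_n(f,c)$, and equality follows. The argument for a single functional is the same. □

*Proof of Proposition 1* For a hidden pair at $n>1$, write $S=a^2V$ and $Z=\lambda^2W$. In (i) and (ii), admissibility gives $h_i\ge a^{\alpha_i(1)}(aV)^{\alpha_i(0)}$.

In (i), this and $aV\le1$ imply $v\ge S^{D_1}$, and likewise $\tilde v\ge Z^{D_1}$. Hence $S,Z\le1$. In (ii), the bounds $S,Z\le1$ follow from $a,\lambda\le1$. In either case $S=1$ would force $v=1$ and contradict (9). We may therefore write $a=S^t$ and $V=S^{1-2t}$, with $S<1$ and $t\le1$. Then

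$$v\ge S^{D_t},\qquad\mathbf h^{-\mathbf r}S\le S^{1-R_t}. \tag{22}$$

For $0\le t\le1$, equality holds when $h_i=S^{\alpha_i(t)}$, and we use this choice for attainment. The *flat* background is $(\mathbf 1,1,1)$.

(i) The functions $D_t$ and $R_t$ are nondecreasing. Suppose $V\le W$ and put $t'=\max(t,1/2)$. Then $Z\le\min(1,1/V)=S^{2t'-1}$. By (9) and (22),

$$\mathbf h^{-\mathbf r}S\le n^{-2(1-R_{t'})/(3-2t'+D_{t'})}.$$

The ratio in the exponent is monotone on $[1/2,1]$. At $t'=1/2$ it is the first term of (12), and at $t'=1$ it is at least the second term.

Under (H3), we have $Z\le\lambda\le1/(n\tilde v)\le Z^{-D_1}/n$. So $Z\le n^{-1/(1+D_1)}$, and (9) gives

$$S\le n^{-(2D_1+3)/\{(D_1+1)(D_1+2)\}}. \tag{23}$$

Together with $\mathbf h^{-\mathbf r}S\le S^{1-R_1}$, this shows that $\gamma_{\mathbf r}$ is at least the minimum in (12).

The first term is attained under (H1) by the flat background, $t=1/2$ and $S=n^{-2/(2+D_{1/2})}$. The second is attained under (H3) by $t=1$, equality in (23), $\lambda=1/W=n^{-1/(1+D_1)}$ and $\tilde h_i=\lambda^{\alpha_i(1)}$. In the latter pair $a\le\lambda$, so $\mathbf h\le\tilde{\mathbf h}$ and $nav\le n\lambda\tilde v=1$.

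(ii) Now $t\ge0$, and $v\le V$ gives $2t+D_t\ge1$. Each of (H1)–(H3) implies $na^2v\le1$, and (9) implies $nSv^{1/2}\le1$. Hence

$$nS^{\min(2t+D_t,\,1+D_t/2)}\le1. \tag{24}$$

For $t>1/2$, monotonicity shows that (22) and (24) also hold with $t$ replaced by $1/2$. So $\gamma_{\mathbf r}$ is at least the minimum in (13). For each $t\in\mathcal T$, the flat background and equality in (24) attain the corresponding ratio under (H1).

(iii) Let $u\in(0,1)$ be the stated minimum. We have $S\le\mathbf h^{2\boldsymbol\beta}$ and $Z\le1$, so

$$S\le\mathbf h^{2(1-u)\boldsymbol\beta}(nv^{1/2})^{-u}\le\mathbf h^{\mathbf r}n^{-u}.$$

For attainment, let $i$ be a minimizing coordinate. Take $h_i=n^{-2/(4\beta_i+1)}$, the other sides equal to 1, $a=h_i^{\beta_i}$, $V=1$ and the flat background. □

*Proof of Corollary 1* Let $0<s\le p_0-d/2$ and $s<M$. By Plancherel's formula and (3), $f\in L^2$ and

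$$\|\Delta^M_{i,u}f\|_2^2\le C\int\min(1,|u|\|\mathbf t\|)^{2M}(1+\|\mathbf t\|)^{-2p_0}d\mathbf t\le C|u|^{2s}.$$

So $f$ satisfies Condition (B) with $\mathcal B=\{(s\mathbf e_i,2):1\le i\le d\}$. For $s>m$, Proposition 1(i) gives $\gamma_{2m}=4(s-m)/(4s+d)$. If $p_0>2m+3d/4$, we can choose $s>2m+d/4$, and then $\gamma_{2m}>1/2$. Otherwise take $s=p_0-d/2$ and apply Theorem 2(i). □
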